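\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathcal{E}}

\title{\bf Short Proofs of Two Second-Order Hadamard--L\'evy Theorems, in Corrected Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chitour, Ji and Tr\'elat stated a surjectivity theorem and a path-lifting theorem for $C^2$ maps from a Hilbert space to $\R^n$ whose second differential obeys certain bounds outside a ball. We show by examples that both statements need correction, and we give short proofs of corrected versions. The second-order lower bound is imposed only along a least eigenvector of the Gramian. For a map without singularities whose differential is uniformly surjective on the ball (which is automatic in finite dimension), Ekeland's principle turns the second-order condition into the classical first-order one, and surjectivity follows. If only one eigenvalue of the Gramian can approach zero, and a $C^2$ curve avoids the critical values before its endpoint, one differential inequality shows that the solution of the path-lifting equation is bounded. This solution is a $\frac12$-H\"older lift of the whole curve if the ball is empty or the differential is uniformly surjective on it. No eigenvalue or eigenvector is differentiated.
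\end{abstract}

\section{Introduction}\label{S1}

Global inversion theorems deduce the solvability of an equation $F(u)=y$ from bounds on the derivatives of $F$. The model result is due to Hadamard \cite{ha}, L\'evy \cite{le} and Plastock \cite{pl}.

\begin{theorem}[Hadamard--L\'evy]\label{hl}
A $C^1$ map $F$ between Banach spaces is a diffeomorphism if its differential is everywhere invertible and $\|(\dd F|_u)^{-1}\|\le\beta(\|u\|)$, where $\beta$ is positive, continuous, non-decreasing, and $\int_0^\infty \dd r/\beta(r)=\infty$.
\end{theorem}

The usual proof is by continuation \cite{wa,pl}. One joins a known value of $F$ to $y$ by a curve $\gamma$ and constructs a \emph{lift} of $\gamma$, that is, a continuous curve $u(\cdot)$ with $F(u(s))=\gamma(s)$. We refer to \cite{gu} for a survey and to \cite{es,hz} for variational approaches.

Now let $F$ be a $C^2$ map from a real Hilbert space $X$ to $\R^n$. Its \emph{Gramian} is $G(u)=\dd F|_u\,\dd F|_u^*$, its \emph{singular set} is $\tilde S=\{u:\det G(u)=0\}$, and $S=F(\tilde S)$ is its set of critical values. Away from $\tilde S$, lifts of $\gamma:[0,1]\to\R^n$ are produced by the \emph{path-lifting equation} (PLE)
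\begin{equation}\label{ple}
\dot u=\dd F|_u^*\,G(u)^{-1}\dot\gamma,\qquad u(0)=u^0\in F^{-1}(\gamma(0)),
\end{equation}
which Sussmann \cite{su} and Chitour \cite{ch} applied to motion planning.

Chitour, Ji and Tr\'elat \cite{cjt} proposed to control \eqref{ple} through bounds on $\dd^2F$ outside a ball. They state a surjectivity theorem \cite[Theorem 2.1]{cjt} and a lifting theorem for curves that may end at a critical value \cite[Theorem 2.3]{cjt}. Their argument differentiates the least eigenvalue of $G$ and its eigenvector along the PLE, and then analyzes a coupled system of differential equations. We know of no other proof.

This paper gives shorter proofs, based on one standard consequence of Ekeland's principle. Applied to the least eigenvalue, it reduces the surjectivity theorem to a first-order condition. Applied to $\|\dot u\|^{-2}$, it bounds the length of the lift.

We do not prove the two statements exactly as printed, because both have counterexamples. The surjectivity theorem fails on $L^2(0,1)$. We prove it when $\dd F$ is uniformly surjective on the excluded ball, a property that the proof in \cite{cjt} uses tacitly and that is automatic there if $\dim X<\infty$. The lifting theorem asserts a $C^1$ lift, which already fails for $F(u)=u^2$. We prove that the solution of the PLE is bounded, which is where the argument of \cite{cjt} ends, and we obtain a H\"older lift under the same condition on the ball. In every other respect our hypotheses are weaker than the original ones.

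Section \ref{S2} contains the statements and the plan of the proofs. Section \ref{S3} establishes the two estimates. Section \ref{S4} deduces the theorems and gives the counterexamples, and Section \ref{S5} returns to motion planning.

\section{Main Results}\label{S2}

\subsection{Notations and main theorems}

Throughout, $F:X\to\R^n$ is of class $C^2$. For $u\in X$ and $z\in\R^n$, write $z^*\dd^2F|_u(v,w)=\langle z,\dd^2F|_u(v,w)\rangle$ and
\[
\phi_z(u)=\dd F|_u^*z,\qquad Q_u(z)=z^*\dd^2F|_u\big(\phi_z(u),\phi_z(u)\big).
\]
The eigenvalues of $G(u)$ are $\lambda_1(u)\le\dots\le\lambda_n(u)$. They are continuous in $u$, and
\begin{equation}\label{min}
\lambda_1(u)=\min_{|z|=1}\|\phi_z(u)\|^2 .
\end{equation}
A unit vector attaining this minimum is called a \emph{least eigenvector} at $u$. Given $R\ge0$, we consider three conditions, each assumed only where stated.
\begin{itemize}
\item[\bf(A)] There is $\lambda_0>0$ such that $\lambda_i\ge\lambda_0$ on $X$ for $2\le i\le n$.
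\item[\bf(B)] $\lambda_1$ has a positive lower bound on the ball $\{\|u\|<R\}$. This condition is void if $R=0$.
\item[\bf(W)] If $u_k\rightharpoonup u$ weakly, then $F(u_k)\to F(u)$ and $G(u_k)\to G(u)$.
\end{itemize}
Condition (W) holds whenever $\dim X<\infty$. If $\tilde S=\emptyset$, then (W) implies (B), because closed balls are weakly sequentially compact.

\begin{theorem}\label{t1}
Suppose that $F$ has no singularities and satisfies (B). Let $\delta>0$, and let $\xi:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing with $\int_0^\infty\dd r/\xi(r)=\infty$. Assume that at each $u$ with $\|u\|\ge R$ and $\lambda_1(u)<\delta$, some least eigenvector $z$ satisfies
\begin{equation}\label{H1}
\|\phi_z(u)\|\,|Q_u(z)|\ge\frac{\|\phi_z(u)\|^2}{\xi(\|u\|)^2}.
\end{equation}
Then the PLE has a solution on $[0,1]$ for every $C^1$ curve $\gamma$ and every $u^0\in F^{-1}(\gamma(0))$. In particular, $F$ is surjective.
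\end{theorem}

\begin{remark}\label{r1}
Theorem 2.1 of \cite{cjt} does not list (B). It assumes (A), a bound on $\|\dd^2F\|$ for $\|u\|\ge R$, and \eqref{H1} for \emph{all} $\|u\|\ge R$ and \emph{all} unit vectors $z$. Its status is as follows.
\begin{itemize}
\item If $\dim X<\infty$, or more generally if (B) holds, it is contained in Theorem \ref{t1}. Neither (A) nor the upper bound is needed.
\item If $n\ge2$, no map satisfies its hypotheses. Indeed, $Q_u$ is odd and continuous on the connected unit sphere, so it has a zero, at which \eqref{H1} fails. The proof in \cite{cjt} uses \eqref{H1} only for least eigenvectors, as we do.
\item If $n=1$ and $X=L^2(0,1)$, it is false (Example \ref{e1}). Condition (B) enters at the start of \cite[Section 4.1]{cjt}, where the right-hand side of the PLE is taken to be bounded while $u$ stays in the ball.
\end{itemize}
Theorem \ref{t1} is non-vacuous for every $n$. For instance, it applies to $F(x,y)=(g(x),y)$ on $\R\times\R^{n-1}$, where $g'(x)=(1+x^2)^{-1/4}$, with $R=0$, $\delta=1/\sqrt2$ and $\xi(r)=2(1+r)$.
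\end{remark}

The second theorem allows singularities.

\begin{theorem}\label{t2}
Suppose that (A) holds, and let $C,K,\delta>0$ and $R\ge0$. Assume that at each $u$ with $\|u\|\ge R$ and $0<\lambda_1(u)<\delta$, some least eigenvector $z$ satisfies
\begin{equation}\label{H2}
\|\dd^2F|_u\|\le C,\qquad |Q_u(z)|\ge K\|\phi_z(u)\|^2 .
\end{equation}
Let $\gamma:[0,1]\to\R^n$ be a $C^2$ curve with $\gamma(s)\notin S$ for $s<1$. Let $u^0\in F^{-1}(\gamma(0))$, and let $[0,\sigma)\subset[0,1)$ be the largest interval on which the solution $u$ of the PLE exists.
\begin{enumerate}
\item[(i)] The solution $u$ is bounded on $[0,\sigma)$.
\item[(ii)] If (B) holds, in particular if $R=0$, then $\sigma=1$ and $u$ extends to a $\frac12$-H\"older lift of $\gamma$ on $[0,1]$.
\item[(iii)] If (W) holds, in particular if $\dim X<\infty$, then $\sigma=1$ and $\gamma(1)\in F(X)$.
\end{enumerate}
In cases (ii) and (iii), if also $\gamma(1)\notin S$, then $u$ extends to a $C^1$ lift on $[0,1]$.
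\end{theorem}

\begin{remark}
Theorem 2.3 of \cite{cjt} assumes (A), and \eqref{H2} for all unit $z$ at all nonsingular $u$ with $\|u\|\ge R$. These hypotheses imply ours. It asserts a $C^1$ lift on $[0,1]$. Section \ref{S43} shows that the exponent $\frac12$ in (ii) cannot be improved, and that (B) and (W) cannot be dropped from (ii) and (iii).
\end{remark}

\subsection{Brief outlines of the proofs}\label{S22}

We first record three elementary facts.

\emph{Removing the ball.} If (B) holds, we may decrease $\delta$ so that $\lambda_1\ge\delta$ on $\{\|u\|<R\}$. The hypothesis of either theorem then holds with $R=0$.

\emph{Continuation.} On $X\setminus\tilde S$, the right-hand side of \eqref{ple} is locally Lipschitz in $u$. So for $u^0\notin\tilde S$ there is a maximal solution $u:[0,\sigma)\to X\setminus\tilde S$ with $\sigma\le1$. It satisfies $\dd F|_u\dot u=\dot\gamma$, hence $F(u)=\gamma$. It is $C^2$ when $\gamma$ is $C^2$, since the right-hand side is then $C^1$ in $(s,u)$. By local existence at the limit point,
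\begin{equation}\label{cont}
\text{if $\lim_{s\to\sigma}u(s)$ exists and is not in $\tilde S$, then $\sigma=1$ and $u$ is a $C^1$ solution on $[0,1]$.}
\end{equation}

\emph{The speed.} Let $M>0$ bound $|\dot\gamma|$, and also $|\ddot\gamma|$ when $\gamma$ is $C^2$. Set
\[
p=G(u)^{-1}\dot\gamma,\qquad \rho=\|\dot u\|.
\]
Then $\dot u=\dd F|_u^*p$ and $\rho^2=\langle p,\dot\gamma\rangle$. Therefore
\begin{equation}\label{speed}
\rho^2\le M|p|,\qquad \rho^2\le M^2/\lambda_1(u).
\end{equation}

Both proofs rest on the same observation: a nonnegative function that is steep wherever it is small cannot be small far from the boundary of its domain. We proceed as follows.
\begin{enumerate}
\item We make this observation precise (Lemma \ref{slope}).
\item Condition \eqref{H1} says that $\lambda_1$ is steep. This bounds $\lambda_1$ from below and gives Theorem \ref{t1}.
\item Condition \eqref{H2} implies that $\rho^{-2}$ is steep. This bounds $\rho$ by an integrable function and gives Theorem \ref{t2}.
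\end{enumerate}

\section{Estimates of the Least Eigenvalue and of the Speed}\label{S3}

We use Ekeland's principle \cite{ek} in the following form. If $f\ge0$ is continuous on a complete metric space $(Z,d)$, $x\in Z$ and $\eta>0$, then there is $w\in Z$ such that
\begin{equation}\label{ek}
f(w)+\eta\,d(w,x)\le f(x),\qquad f(y)\ge f(w)-\eta\,d(y,w)\quad\text{for all }y\in Z.
\end{equation}
The next lemma is a version of the basic lemma on error bounds; see Ioffe \cite[Lemma 7.1]{io} and Az\'e and Corvellec \cite{ac}.

\begin{lemma}\label{slope}
Let $r,\delta,\varepsilon>0$, and let $f\ge0$ be continuous on the closed ball of center $x$ and radius $r$ in a Banach space. Suppose that for each interior point $w$ with $f(w)<\delta$ there is a function $\psi$, differentiable at $w$, such that
\[
\psi\ge f\text{ near }w,\qquad \psi(w)=f(w),\qquad \|\dd\psi|_w\|\ge\varepsilon .
\]
Then $f(x)\ge\min\{\delta,\varepsilon r\}$.
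\end{lemma}

\begin{proof}
Otherwise $f(x)<\delta$ and $f(x)<\eta r$ for some $\eta\in(0,\varepsilon)$. Take $w$ as in \eqref{ek}. The first inequality shows that $w$ is interior and that $f(w)<\delta$. The second gives $\psi(y)-\psi(w)\ge-\eta\|y-w\|$ near $w$. Hence $\|\dd\psi|_w\|\le\eta<\varepsilon$, a contradiction.
\end{proof}

\begin{proposition}\label{p1}
Under the hypotheses of Theorem \ref{t1} with $R=0$,
\[
\lambda_1(u)\ge\min\Big\{\delta,\ \frac{2}{\xi(\|u\|+1)^2}\Big\}\qquad\text{for all }u\in X.
\]
\end{proposition}

\begin{proof}
Let $\|w-u\|<1$ and $\lambda_1(w)<\delta$. Fix a least eigenvector $z$ at $w$ satisfying \eqref{H1}, and set $\psi(y)=\|\phi_z(y)\|^2$. By \eqref{min}, $\psi\ge\lambda_1$, with equality at $w$. Since $\dd\psi|_w(\phi_z(w))=2Q_w(z)$ and $\phi_z(w)\ne0$,
\[
\|\dd\psi|_w\|\ge\frac{2|Q_w(z)|}{\|\phi_z(w)\|}\ge\frac{2}{\xi(\|w\|)^2}\ge\frac{2}{\xi(\|u\|+1)^2}.
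\]
Apply Lemma \ref{slope} to $f=\lambda_1$ with $x=u$ and $r=1$.
\end{proof}

The second estimate plays the role of the Riccati-type inequality in \cite[Section 4.2]{cjt}. Working with the speed itself avoids any derivative of the spectrum.

\begin{proposition}\label{p2}
Under the hypotheses of Theorem \ref{t2}, there is $\rho_0>0$ such that
\[
\Big|\frac{\dd}{\dd s}\rho^{-2}\Big|\ge\frac KM\qquad\text{at every $s\in[0,\sigma)$ with $\|u(s)\|\ge R$ and $\rho(s)>\rho_0$.}
\]
\end{proposition}

\begin{proof}
Differentiating $\dd F|_u\dot u=\dot\gamma$ gives $\dd F|_u\ddot u=\ddot\gamma-\dd^2F|_u(\dot u,\dot u)$. Since $\dot u=\dd F|_u^*p$, wherever $\rho>0$ we have
\begin{equation}\label{key}
\rho\dot\rho=\langle\dot u,\ddot u\rangle=\langle p,\dd F|_u\ddot u\rangle=\langle p,\ddot\gamma\rangle-p^*\dd^2F|_u(\dot u,\dot u).
\end{equation}

Fix $s$ with $\|u(s)\|\ge R$ and $\rho(s)$ large. Here ``large'' and the constants in $O(\cdot)$ depend only on $M,C,K,\delta,\lambda_0$. By \eqref{speed}, $\lambda_1(u)<\delta$, so some least eigenvector $z$ satisfies \eqref{H2}. Write $p=\alpha z+q$ with $q\perp z$. Replacing $z$ by $-z$ if necessary, we assume $\alpha\ge0$.

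The vector $Gq$ is the orthogonal projection of $\dot\gamma$ on $z^\perp$, and $G\ge\lambda_0$ on $z^\perp$ by (A). Hence $|q|\le M/\lambda_0$ and $\|\dd F|_u^*q\|^2=\langle Gq,q\rangle\le M^2/\lambda_0$. Thus
\[
p=\alpha z+O(1),\qquad \dot u=\alpha\phi_z(u)+O(1),
\]
and in particular $\alpha>0$. Put $v=\phi_z(u)/\|\phi_z(u)\|$. Using $|p|\ge\rho^2/M$ and the inequality $\big\|\frac a{\|a\|}-\frac b{\|b\|}\big\|\le\frac{2\|a-b\|}{\|a\|}$ for nonzero vectors, we get
\[
p/|p|=z+O(\rho^{-2}),\qquad \dot u/\rho=v+O(\rho^{-1}).
\]
Divide \eqref{key} by $|p|\rho^2$. Since $|\ddot\gamma|\le M$ and $\|\dd^2F|_u\|\le C$,
\[
\frac{\dot\rho}{|p|\rho}=-z^*\dd^2F|_u(v,v)+O(\rho^{-1}).
\]
By \eqref{H2}, the main term has absolute value at least $K$. So for large $\rho$ we have $|\dot\rho|\ge\frac K2|p|\rho\ge\frac{K}{2M}\rho^3$, which is the claim.
\end{proof}

\section{Proof of the Main Theorems}\label{S4}

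\subsection{Proof of Theorem \ref{t1}}

By Section \ref{S22} we may take $R=0$. Since $\xi$ is non-decreasing, Proposition \ref{p1} gives a constant $c>0$ such that
\begin{equation}\label{first}
\lambda_1(u)^{-1/2}\le c\,\xi(\|u\|+1)\qquad\text{for all }u\in X.
\end{equation}
The rest is the classical continuation argument. Let $\ell(s)=1+\|u^0\|+\int_0^s\rho$, so that $\ell(s)\ge\|u(s)\|+1$. By \eqref{speed} and \eqref{first}, $\dot\ell\le cM\xi(\ell)$. Therefore
\[
\int_{\ell(0)}^{\ell(s)}\frac{\dd r}{\xi(r)}\le cM\qquad\text{for all }s<\sigma,
\]
and $\ell$ is bounded. Thus $u$ has finite length and converges as $s\to\sigma$. As $\tilde S=\emptyset$, \eqref{cont} gives a solution on $[0,1]$. Taking for $\gamma$ the segment from $F(0)$ to any $y\in\R^n$, we obtain $F(u(1))=y$. \qed

\begin{remark}
The left-hand side of \eqref{first} is the norm of the least-norm right inverse of $\dd F|_u$. So the hypotheses of Theorem \ref{t1} imply the first-order condition of Theorem \ref{hl} for this right inverse, with $\beta(r)=c\,\xi(r+1)$.
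\end{remark}

\subsection{Proof of Theorem \ref{t2}}

Let $[a,b]\subset[0,\sigma)$ be an interval on which $\|u\|\ge R$. For $s\in(a,b)$, put $r=\min\{s-a,b-s\}$. By Proposition \ref{p2}, Lemma \ref{slope} applies on $[s-r,s+r]$ to $f=\psi=\max\{\rho,\rho_0\}^{-2}$, with threshold $\rho_0^{-2}$ and $\varepsilon=K/M$. It gives
\[
\rho(s)\le\rho_0+\sqrt{\frac{M}{Kr}}.
\]
Integrating over $(a,b)$ and using $b-a\le1$, we find
\begin{equation}\label{hold}
\|u(b)-u(a)\|\le\int_a^b\rho\le L\sqrt{b-a},\qquad L=\rho_0+\sqrt{8M/K}.
\end{equation}

(i) If $\|u(b)\|>R$, let $a$ be the last time before $b$ at which $\|u\|\le R$, or $a=0$ if there is none. Then \eqref{hold} gives $\|u(b)\|\le\max\{R,\|u^0\|\}+L$.

(ii) We may take $R=0$, so that \eqref{hold} holds for all $0\le a<b<\sigma$. Hence $u$ extends to a $\frac12$-H\"older curve on $[0,\sigma]$, and $F(u(\sigma))=\gamma(\sigma)$. If $\gamma(\sigma)\notin S$, then \eqref{cont} applies. Otherwise $\sigma=1$ by the assumption on $\gamma$.

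(iii) By (i), every sequence $s_k\to\sigma$ has a subsequence along which $u(s_k)$ converges weakly to some $u^*$. By (W), $F(u^*)=\gamma(\sigma)$ and $\lambda_1(u(s_k))\to\lambda_1(u^*)$ along this subsequence. In particular $\gamma(\sigma)\in F(X)$. If $\gamma(\sigma)\in S$, then $\sigma=1$. If not, every such $u^*$ is nonsingular, so $\liminf_{s\to\sigma}\lambda_1(u(s))>0$. Then $\rho$ is bounded by \eqref{speed}, so $u$ converges to a nonsingular point and \eqref{cont} applies.

In both cases \eqref{cont} applies whenever $\gamma(1)\notin S$, which proves the last assertion. \qed

\subsection{Counterexamples to the uncorrected statements}\label{S43}

The first example uses multiplication by $t$ on $L^2(0,1)$, as in Shkarin's counterexample to Rolle's theorem \cite{sh}.

\begin{example}[No surjectivity without (B)]\label{e1}
Let $X=L^2(0,1)$ and $n=1$. Choose a smooth $\theta:\R\to\R$ with $\theta'\ge-1$ everywhere, $\theta'=-1$ on $[0,1]$ and $\theta'=1$ on $[2,\infty)$. Set
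\[
F(u)=\theta(\|u\|^2)+\int_0^1t\,(u(t)-1)^2\,\dd t .
\]
Then $\nabla F(u)=2\big((t+\mu)u-t\big)$, where $\mu=\theta'(\|u\|^2)$. A singular point must therefore be $u=t/(t+\mu)$. If $-1\le\mu<0$, this function is not in $L^2$. If $\mu\ge0$, its norm is at most $1$, which forces $\mu=-1$. So $F$ has no singularities.

For $\|u\|\ge2$ we have $\|\nabla F(u)\|\ge2$ and $2\|v\|^2\le\dd^2F|_u(v,v)\le4\|v\|^2$. Hence all hypotheses of Theorems 2.1 and 2.3 of \cite{cjt} hold, with $R=2$, $C=4$, $K=2$ and $\xi\equiv1$. But $F$ is bounded below. It is not surjective, and a segment from $F(0)$ to a value below $\inf F$ has no lift.
\end{example}

\begin{example}[No $C^1$ lift]
The fold $F(x,y)=(x^2,y)$ on $\R\times\R^{n-1}$ satisfies the hypotheses of Theorem \ref{t2} with $R=0$, $\delta=\lambda_0=1$ and $C=K=2$. For $n=1$ it also satisfies those of \cite[Theorem 2.3]{cjt}. The only lifts of $\gamma(s)=(1-s,0)$ are $(\pm\sqrt{1-s},0)$. They are not $C^1$, nor H\"older of any exponent above $\frac12$.
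\end{example}

The last example is in the spirit of the spiralling gradient flow of Palis and de Melo \cite{pm}.

\begin{example}[No continuous lift without (B), even on $\R^2$]
Use polar coordinates $(r,\vartheta)$ on $X=\R^2$, and put $t=1/(r-1)$. Let $F:\R^2\to\R$ be smooth, positive for $r>1$, and such that
\[
F=0\ \ (r\le1),\qquad F=e^{-t-2\sin(t-\vartheta)}\ \ (1<r\le2),\qquad F=r^2\ \ (r\ge3).
\]
The hypotheses of \cite[Theorem 2.3]{cjt} hold with $R=3$ and $C=K=2$. There is no singular point with $1<r\le2$, because $(\partial_t+\partial_\vartheta)\log F=-1$ there. So for $0<\varepsilon<\min_{r\ge2}F$, the curve $\gamma(s)=\varepsilon(1-s)$ starts in $F(X)$ and avoids $S$ for $s<1$.

Suppose that $\gamma$ has a continuous lift on $[0,1]$. Along it, as $s\to1$, we have $r\to1$, a continuous choice of $\vartheta$ converges, and $\tau=t-\vartheta\to\infty$. Moreover $\tau+2\sin\tau+\vartheta=-\log\gamma$ is increasing. But between the first times at which $\tau$ equals $2k\pi+\frac\pi2$ and $2k\pi+\frac{3\pi}2$, this quantity changes by $\pi-4+o(1)$, which is negative for large $k$. This is a contradiction.
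\end{example}

\section{Application and Conclusion}\label{S5}

Consider a control system $\dot x=f(x,u)$ on $\R^n$, with a fixed initial state $x_0$ and horizon $T$. Its endpoint map $\E$ sends a control $u\in X=L^2([0,T],\R^m)$ to $x(T)$. Steering the system to $x_1$ means solving $\E(u)=x_1$. Theorem \ref{t2} and \eqref{hold} give the following form of the motion planning corollary in \cite[Section 5]{cjt}.

\begin{corollary}
Assume that $\E$ is defined and $C^2$ on all of $X$, and that $F=\E$, $\gamma$ and $u^0$ satisfy the hypotheses of Theorem \ref{t2}. Let $x_1=\gamma(1)$, which may be a critical value. If (B) or (W) holds, then some control steers $x_0$ to $x_1$ in time $T$. Under (B), the controls $u(s)$ given by the PLE converge to such a control $u(1)$, with $\|u(s)-u(1)\|_{L^2}\le L\sqrt{1-s}$ for a constant $L$.
\end{corollary}

In conclusion, both corrected theorems follow from Lemma \ref{slope}, applied once to $\lambda_1$ and once to $\|\dot u\|^{-2}$. Assumption (A) plays no part in the surjectivity theorem. In the lifting theorem it serves only to align $p$ and $\dot u$ with a least eigenvector and its image under $\dd F^*$. Since the identity \eqref{key} holds without (A), it is a natural starting point for singularities of higher corank, which we have not treated.

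\begin{thebibliography}{99}

\bibitem{ac} D. Az\'e and J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces, \emph{ESAIM Control Optim. Calc. Var.} 10 (2004), 409--425.

\bibitem{ch} Y. Chitour, A continuation method for motion-planning problems, \emph{ESAIM Control Optim. Calc. Var.} 12 (2006), 139--168.

\bibitem{cjt} Y. Chitour, Z. Ji and E. Tr\'elat, Hadamard-L\'evy theorems for maps taking values in a finite dimensional space, arXiv:2510.11206 (2025).

\bibitem{ek} I. Ekeland, On the variational principle, \emph{J. Math. Anal. Appl.} 47 (1974), 324--353.

\bibitem{es} I. Ekeland and \'E. S\'er\'e, A local surjection theorem with continuous inverse in Banach spaces, arXiv:2309.16906 (2023).

\bibitem{gu} O. Gut\'u, On global inverse and implicit functions, arXiv:1508.07028 (2015).

\bibitem{ha} J. Hadamard, Sur les transformations ponctuelles, \emph{Bull. Soc. Math. France} 34 (1906), 71--84.

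\bibitem{hz} M. Hamamdjiev and N. Zlateva, Hadamard inverse mapping theorem for certain continuously Gateaux differentiable mappings, arXiv:2611.22939 (2026).

\bibitem{io} A. D. Ioffe, Metric regularity. Theory and applications -- a survey, arXiv:1505.07920 (2015).

\bibitem{le} P. L\'evy, Sur les fonctions de lignes implicites, \emph{Bull. Soc. Math. France} 48 (1920), 13--27.

\bibitem{pm} J. Palis and W. de Melo, \emph{Geometric Theory of Dynamical Systems: An Introduction}, Springer, 1982.

\bibitem{pl} R. Plastock, Homeomorphisms between Banach spaces, \emph{Trans. Amer. Math. Soc.} 200 (1974), 169--183.

\bibitem{sh} S. A. Shkarin, On Rolle's theorem in infinite-dimensional Banach spaces, \emph{Mat. Zametki} 51 (1992), no.~3, 128--136.

\bibitem{su} H. J. Sussmann, A continuation method for nonholonomic path-finding problems, \emph{Proc. 32nd IEEE Conference on Decision and Control}, 1993.

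\bibitem{wa} T. Wa\.zewski, Sur l'\'evaluation du domaine d'existence des fonctions implicites r\'eelles ou complexes, \emph{Ann. Soc. Polon. Math.} 20 (1947), 81--120.

\end{thebibliography}

\end{document}
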